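\documentclass[a4paper,11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf The sharp parameter range for a system of split variational\\ inequality problems in semi-inner product spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\noindent{\bf Abstract:} Kazmi and Furkan solved a system of split variational inequality problems for $\alpha$-strongly monotone, $\beta$-Lipschitz mappings in a Banach space with constant of smoothness $c$. Their parameter must satisfy $\lambda<2\alpha/(c\beta^2)$, where $c=p-1$ in $L^p$, $p\ge2$. We show that in real $L^p$ the true range grows exponentially with $c$. For all $1<p<\infty$, with $c=\max\{p-1,1/(p-1)\}$, the threshold for uniqueness and linear convergence is
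$$\min\Big\{\frac2\beta,\ \frac{2\alpha}{\beta^2}\,e^{2c\alpha/\beta}\Big\}$$
up to absolute constants, and each of the two expressions is asymptotically exact in an explicit regime. In an arbitrary smooth Banach space we obtain the range $\lambda\le 6\alpha/(3\beta^2+\alpha^2)$, which is optimal up to the factor $1+\alpha^2/(3\beta^2)$. The mappings need only be defined on the constraint set, and no monotonicity or continuity is required in the second space.

\section{Preliminaries}

We first collect the notions and known results used below. All Banach spaces are real.

\begin{definition}{\rm\cite{giles,lumer}}
A Banach space $E$ is smooth if for each $x\in E$ there is exactly one $Jx\in E^*$ with $\la x,Jx\ra=\|x\|^2=\|Jx\|^2$. Its semi-inner product is then $[x,y]=\la x,Jy\ra$.
\end{definition}

In a smooth space, $Jx/\|x\|$ is the G\^ateaux derivative of the norm at $x\neq0$.

\begin{definition}{\rm\cite{xu}}
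A smooth space $E$ is $2$-uniformly smooth with constant of smoothness $c_1$ if $\|x+y\|^2\le\|x\|^2+2[y,x]+c_1\|y\|^2$ for all $x,y\in E$.
\end{definition}

\begin{example}
Let $1<p<\infty$ and $p'=p/(p-1)$. By an $L^p$-space we mean a space $L^p(\mu)$ of real-valued functions, with $\mu$ arbitrary. It is smooth, and
$$J_px:=\|x\|^{p-2}Jx=|x|^{p-1}\operatorname{sgn}x,\qquad J_{p'}J_px=x .$$
Throughout the paper we put
\begin{equation}\label{cdef}
c=\max\{p,p'\}-1,\qquad \varepsilon_p=\frac{2\log(c+1)+7}{c},\qquad
\Lambda_p(\alpha,\beta)=\min\Big\{\frac2\beta,\ \frac{2\alpha}{\beta^2}e^{2c\alpha/\beta}\Big\}.
\end{equation}
For $p\ge2$, $c$ is the constant of smoothness of $L^p$.
\end{example}

\begin{definition}
A retraction $Q_C$ of $E$ onto a nonempty closed convex set $C$ is sunny if $Q_C(Q_Cx+t(x-Q_Cx))=Q_Cx$ for all $x\in E$ and $t\ge0$. If a sunny and nonexpansive retraction exists, $C$ is called a sunny nonexpansive retract.
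\end{definition}

\begin{proposition}{\rm\cite{bruck,reich73}}\label{pQ}
For a retraction $Q_C$ of a smooth space $E$ onto $C$, the following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $Q_C$ is sunny and nonexpansive;
\item[{\rm(ii)}] $\|Q_Cx-Q_Cy\|^2\le[x-y,Q_Cx-Q_Cy]$ for all $x,y\in E$;
\item[{\rm(iii)}] $[x-Q_Cx,z-Q_Cx]\le0$ for all $x\in E$, $z\in C$.
\end{enumerate}
\end{proposition}

\begin{proposition}{\rm\cite{reich80}}\label{pR}
If $E$ is uniformly smooth and a nonexpansive mapping $T:E\to E$ has a fixed point, then its fixed point set is a sunny nonexpansive retract.
\end{proposition}

\begin{proposition}{\rm\cite{bl,tz}}\label{pT}
The range of a linear projection of norm one on an $L^p$-space is linearly isometric to an $L^p$-space.
\end{proposition}

Let $C_i$ be a nonempty closed convex subset of a smooth Banach space $E_i$, $i=1,2$. Let $F,G:C_1\to E_1$ and $f,g:C_2\to E_2$ be mappings, let $A:E_1\to E_2$ be bounded and linear, and fix $\lambda,\gamma>0$. The system of split variational inequality problems (SSpVIP) of Kazmi and Furkan \cite{kf} asks for $(x_1,y_1)\in C_1\times C_1$ with
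\begin{equation}\label{S1}
[\lambda Fy_1+x_1-y_1,z-x_1]\ge0,\qquad[\lambda Gx_1+y_1-x_1,z-y_1]\ge0\qquad\forall z\in C_1,
\end{equation}
whose image $(x_2,y_2)=(Ax_1,Ay_1)$ lies in $C_2\times C_2$ and satisfies
\begin{equation}\label{S2}
[\gamma fy_2+x_2-y_2,z-x_2]\ge0,\qquad[\gamma gx_2+y_2-x_2,z-y_2]\ge0\qquad\forall z\in C_2.
\end{equation}
The solutions depend on $\lambda$. A restriction on $\lambda$ therefore restricts the problems that can be solved.

\medskip
\noindent{\bf Some special cases:}

\smallskip
{\bf 1.} The system \eqref{S1} alone was studied by Verma \cite{verma} in Hilbert spaces (with $F=G$) and by Yao, Liou and Kang \cite{ylk} in Banach spaces.

\smallskip
{\bf 2.} For $F=G$, $f=g$ and $x_1=y_1$ one gets the split variational inequality problem (SpVIP): find $x_1\in C_1$ with $x_2=Ax_1\in C_2$ and
\begin{equation}\label{S3}
[Fx_1,z-x_1]\ge0\quad\forall z\in C_1,\qquad[fx_2,z-x_2]\ge0\quad\forall z\in C_2.
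\end{equation}
In Hilbert spaces this is the problem of Censor, Gibali and Reich \cite{cgr}.

\medskip
Suppose that $F$ and $G$ are $\alpha$-strongly monotone and $\beta$-Lipschitz continuous. Theorem 3.1 of \cite{kf} gives strong convergence of a retraction method to the solution of SSpVIP. It assumes that both spaces have a constant of smoothness, that $f,g$ are also strongly monotone and Lipschitz continuous and, through the algorithm, that both sets are sunny nonexpansive retracts. Its condition (3.1), taken with the positive values of the auxiliary numbers $p_i$ that its proof needs, places $\lambda$ in a subinterval of $(0,2\alpha/(c_1\beta^2))$. This bound comes from Xu's inequality \cite{xu}, and in $L^p$ it tends to zero as $p\to\infty$.

The closest later results that we know concern mappings defined on all of $\mathbb R^n$, with an arbitrary norm. By \cite[Theorem 8]{bullo}, $I-\lambda F$ is a contraction for continuously differentiable $F$ and $\lambda<\alpha/(\beta(\alpha+\beta))$. Davydov, Jafarpour, Proskurnikov and Bullo \cite[Lemma 19]{djpb} bound its Lipschitz constant by $e^{-\lambda\alpha}+e^{\lambda\beta}-1-\lambda\beta$. They also show that $\lambda\le1/\beta$ is admissible for the nonsmooth weighted $\ell^1$ and $\ell^\infty$ norms. For $1<p<\infty$ none of these results passes the Hilbert space value $2\alpha/\beta^2$. This raises the question of the actual range of $\lambda$, above all in $L^p$, the principal example of \cite{kf}.

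In this paper we answer that question. In $L^p$ the threshold is $\Lambda_p(\alpha,\beta)$ up to absolute constants. Thus the Hilbert space value, which \cite{kf} divides by $c$, is in fact multiplied by $e^{2c\alpha/\beta}$, until it reaches $2/\beta$. The main estimate, Lemma \ref{lmain}, yields strong monotonicity of the coupled system without showing that $I-\lambda F$ is a contraction. We also remove uniform smoothness and uniform convexity from the convergence theorem.

Several ideas are borrowed. Linearizing a Lipschitz mapping by averaging its derivatives goes back to Lindenstrauss \cite{lind}. Lemma \ref{lgen} sharpens \cite[Lemma 19(i)]{djpb} and extends it to retracts in infinite dimensions. Testing an operator on a function rescaled on a subset is a device of Mart\'{\i}n, Mer\'{\i} and Popov \cite{mmp}, who proved that real $L^p$ has positive numerical index for $p\ne2$. Lemma \ref{lindex} is an approximate form of the lushness argument of \cite{bkmw}.

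\section{Iterative Algorithms}

Let $C_1$ be a sunny nonexpansive retract. For $0<\eta\le1$ define a self-mapping of $C_1\times C_1$ by
$$T_\eta(x,y)=\Big(Q_{C_1}\big((1-\eta)x+\eta(y-\lambda Fy)\big),\ Q_{C_1}\big((1-\eta)y+\eta(x-\lambda Gx)\big)\Big).$$
The inequality in Proposition \ref{pQ}(iii) determines $Q_Cx$ among the points of $C$. Hence, for every $\eta$, the fixed points of $T_\eta$ are exactly the solutions of \eqref{S1}. This leads to the following method.

\medskip
\noindent{\bf Iterative Algorithm 2.1.} Choose $(x^0,y^0)\in C_1\times C_1$ and $\eta_n\in(0,1]$ with $\sum_n\eta_n=\infty$. For $n\ge0$ set
\begin{align}
x^{n+1}&=Q_{C_1}\big((1-\eta_n)x^n+\eta_n(y^n-\lambda Fy^n)\big),\\
y^{n+1}&=Q_{C_1}\big((1-\eta_n)y^n+\eta_n(x^n-\lambda Gx^n)\big).
\end{align}

This differs from the scheme of \cite{kf} in two ways. The relaxation is inside the retraction, so the iterates stay in the domain of $F$ and $G$. There is also no correction from the second space. Under the hypotheses of \cite{kf}, as under ours, \eqref{S1} has exactly one solution, and \eqref{S2} only decides whether that point solves SSpVIP. The original scheme is treated in Remark \ref{rorig}.

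For $F=G$, $x^0=y^0$ and $\eta_n=1$ we obtain a method for SpVIP \eqref{S3}.

\medskip
\noindent{\bf Iterative Algorithm 2.2.} Choose $x^0\in C_1$ and set $x^{n+1}=Q_{C_1}(x^n-\lambda Fx^n)$.

\section{Main Result}

\begin{definition}
Let $0<\alpha\le\beta$. A mapping $F:C\to E$ is of class $(\alpha,\beta)$ if it is $\alpha$-strongly monotone and $\beta$-Lipschitz continuous, that is,
$$[Fx-Fy,x-y]\ge\alpha\|x-y\|^2,\qquad\|Fx-Fy\|\le\beta\|x-y\|\qquad\forall x,y\in C.$$
\end{definition}

Our first theorem gives convergence. The second shows that its range of parameters is sharp in $L^p$.

\begin{theorem}\label{t1}
Let $C_1$ be a sunny nonexpansive retract of a smooth Banach space $E_1$. Let $F,G:C_1\to E_1$ be of classes $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$. Suppose that one of the following conditions holds for both $i=1,2$:
\begin{enumerate}
\item[{\rm(i)}] $\lambda\le 6\alpha_i/(3\beta_i^2+\alpha_i^2)$;
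\item[{\rm(ii)}] $E_1$ has constant of smoothness $c_1$ and $\lambda<2\alpha_i/(c_1\beta_i^2)$;
\item[{\rm(iii)}] $E_1$ is an $L^p$-space, $\varepsilon_p<\alpha_i/\beta_i$ and $\lambda<4/((2+\varepsilon_p)\beta_i)$;
\item[{\rm(iv)}] $E_1$ is an $L^p$-space and $\lambda\le\Lambda_p(\alpha_i,\beta_i)/150$.
\end{enumerate}
Then \eqref{S1} has a unique solution $(x_1,y_1)$. There are $\bar\eta,\kappa\in(0,1]$, depending only on the numerical parameters above, such that Iterative Algorithm 2.1 with $\eta_n\le\bar\eta$ satisfies
\begin{equation}\label{rate}
\|x^n-x_1\|+\|y^n-y_1\|\le2\big(\|x^0-x_1\|+\|y^0-y_1\|\big)\prod_{k<n}(1-\kappa\eta_k)\longrightarrow0 .
\end{equation}
In cases {\rm(i)--(iii)} one can take $\bar\eta=1$. For arbitrary $E_2,C_2,f,g,A,\gamma$, if SSpVIP \eqref{S1}--\eqref{S2} has a solution, then that solution is $(x_1,y_1)$, and $(Ax^n,Ay^n)\to(x_2,y_2)$.
\end{theorem}

Case (ii) is the classical estimate. It is included so that every problem solved in \cite{kf} is covered.

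Now fix $1<p<\infty$ and $0<\alpha\le\beta$. Let $\lambda_-$ be the supremum of those $\lambda_0$ such that the conclusion of Theorem \ref{t1} holds for all $\lambda<\lambda_0$, all sunny nonexpansive retracts of $L^p$-spaces, and all $F,G$ of class $(\alpha,\beta)$. Let $\lambda_+$ be the infimum of those $\lambda_0$ such that, for every $\lambda>\lambda_0$, some SSpVIP in the three-dimensional space $E_1=\ell^p_3$, with affine $F,G$ of class $(\alpha,\beta)$, has two solutions. We use the abbreviations
\begin{equation}\label{abbr}
a=\alpha/\beta,\qquad\tau=ca,\qquad R=e^{2\tau},\qquad\text{so that}\quad\beta\Lambda_p(\alpha,\beta)=2\min\{1,aR\}.
\end{equation}

\begin{theorem}\label{t2}
For all $1<p<\infty$ and $0<\alpha\le\beta$,
$$\tfrac1{150}\,\Lambda_p(\alpha,\beta)\le\lambda_-\le\lambda_+\le10^4\,\Lambda_p(\alpha,\beta).$$
Moreover, both ratios $\lambda_\pm/\Lambda_p(\alpha,\beta)$ tend to $1$ along every sequence of parameters for which either
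\begin{enumerate}
\item[{\rm(a)}] $\tau\to\infty$ and $aR\to0$, in which case $\lambda_\pm\sim2\alpha\beta^{-2}e^{2c\alpha/\beta}$; or
\item[{\rm(b)}] $c\to\infty$ and $a>\varepsilon_p$, in which case $\lambda_\pm\sim2/\beta$.
\end{enumerate}
\end{theorem}

For example, (a) holds if $c\to\infty$ and $a=(\log c)/(4c)$, and (b) holds if $\alpha,\beta$ are fixed and $p\to1$ or $p\to\infty$.

The proofs rest on four lemmas. In the first two, $C$ is a sunny nonexpansive retract of a smooth space $E$ and has more than one point. We put
$$V_0=\{t(x-x'):t\ge0,\ x,x'\in C\}.$$
This is a linear subspace, and we denote its closure by $V$. A \emph{dilate} is a set $K=r(C-x_0)$ with $r>0$ and $x_0\in C$. It satisfies $0\in K\subset V_0$ and has the sunny nonexpansive retraction $Q_Ke=r(Q_C(x_0+e/r)-x_0)$. Every finite set $\{t_j(x_j-x_j')\}_{j\le n}\subset V_0$ lies in a dilate: take $x_0=\frac1n\sum_j x_j'$ and $r>n\max_j t_j$.

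\begin{lemma}\label{llin}
Let $F:C\to E$ be of class $(\alpha,\beta)$, let $y,y'\in C$, and put $v=y-y'$, $b=Fy-Fy'$.
\begin{enumerate}
\item[{\rm(1)}] There is a bilinear form $\mathsf b$ on $V_0\times E^*$ with
$$|\mathsf b(z,\xi)|\le\beta\|z\|\|\xi\|,\qquad\mathsf b(z,Jz)\ge\alpha\|z\|^2,\qquad\mathsf b(v,\xi)=\la b,\xi\ra .$$
\item[{\rm(2)}] If $E$ is an $L^p$-space, then $V$ is isometric to an $L^p$-space, and there is a linear $\Phi:V\to V$ of class $(\alpha,\beta)$ with $[\Phi v,h]=[b,h]$ for all $h\in V$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} (1) Let $S\subset C$ be a finite set containing $y,y'$, and let $0<\epsilon<1$. Let $X$ and $s$ be independent and uniformly distributed on $\operatorname{conv}S$ and $[0,1]$ respectively, and put $Y=(1-\epsilon)(y'+sv)+\epsilon X$. The law of $Y$ is absolutely continuous in the affine hull of $S$. By Rademacher's theorem we may define
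$$\mathsf b_{S,\epsilon}(z,\xi)=\mathbb E\,(\xi\circ F)'(Y)z,\qquad z\in\operatorname{span}(S-S),\ \xi\in E^*.$$
This form is bilinear. It inherits the first two properties from the difference quotients of $F$. Integration in $s$ gives
$$(1-\epsilon)\mathsf b_{S,\epsilon}(v,\xi)=\mathbb E\big\la F((1-\epsilon)y+\epsilon X)-F((1-\epsilon)y'+\epsilon X),\xi\big\ra,$$
which tends to $\la b,\xi\ra$ as $\epsilon\to0$. By Tychonoff's theorem we can take pointwise cluster points, first as $\epsilon\to0$ and then as $S$ increases. This yields $\mathsf b$.

(2) Fix $e\in E$. The weakly compact sets $\{w\in V:\|w-z\|\le\|e-z\|\}$, $z\in V_0$, have the finite intersection property, because $Q_Ke$ belongs to those with $z\in K$. So some $w\in V$ satisfies $\|w-z\|\le\|e-z\|$ for all $z\in V_0$, and hence for all $z\in V$. Taking $z=w-h/t$ gives $\|h\|\le\|h+t(e-w)\|$ for $h\in V$ and $t\neq0$. By smoothness,
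$$[e-w,h]=0\qquad\forall h\in V.$$
At most one $w\in V$ has this property, so $Pe=w$ is a linear projection onto $V$. The choice $z=0$ shows that $\|P\|=1$, and Proposition \ref{pT} applies. By reflexivity, $\mathsf b(z,\xi)=\la\Phi_0z,\xi\ra$ for a linear $\Phi_0:V_0\to E$. Extend $\Phi_0$ to $V$ by continuity and take $\Phi=P\Phi_0$. \qed

\begin{lemma}\label{lgen}
If $F:C\to E$ is of class $(\alpha,\beta)$, then
\begin{equation}\label{contr}
[y-y'-\lambda(Fy-Fy'),h]\le\theta\|y-y'\|\|h\|\qquad\forall y,y'\in C,\ h\in V_0,
\end{equation}
where
\begin{equation}\label{theta}
\theta=e^{-\lambda\alpha}+\frac{\beta^2}{\alpha^2}\big(e^{-\lambda\alpha}-1+\lambda\alpha\big)\le1-\lambda\alpha+\lambda^2\beta^2 .
\end{equation}
Moreover, $\theta<1$ if $0<\lambda\le6\alpha/(3\beta^2+\alpha^2)$.
\end{lemma}

\noindent{\bf Proof.} Take $v,b,\mathsf b$ as in Lemma \ref{llin}. The function
$$\psi(t)=\sup\{[v-tb,h]:h\in V_0,\ \|h\|=1\}$$
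is nonnegative and Lipschitz, and $\psi(0)\le\|v\|$. Fix $0\le s<t$, a unit vector $h\in V_0$ and $r>0$. Choose a dilate $K$ containing $v$ and $rh$, and put $w=Q_K(v-tb)\in V_0$. Then $\|w-v\|\le t\beta\|v\|$, so
$$[b,w]=\mathsf b(w,Jw)+\mathsf b(v-w,Jw)\ge\alpha\|w\|^2-t\beta^2\|v\|\|w\|.$$
Since $Q_K0=0$, Proposition \ref{pQ}(ii) gives $\|w\|^2\le[v-tb,w]\le\psi(s)\|w\|-(t-s)[b,w]$. Therefore
\begin{equation}\label{step}
(1+\alpha(t-s))\|w\|\le\psi(s)+(t-s)t\beta^2\|v\|.
\end{equation}
On the other hand,
$$\|w\|\ge r-\|rh-w\|\ge r-\|rh-(v-tb)\|,$$
and the right side tends to $[v-tb,h]$ as $r\to\infty$. Thus \eqref{step} holds with $\psi(t)$ in place of $\|w\|$. It follows that $\psi'(t)\le-\alpha\psi(t)+t\beta^2\|v\|$ almost everywhere, and integration gives $\psi(\lambda)\le\theta\|v\|$. The inequality in \eqref{theta} follows from $e^{-t}\le1-t+t^2/2$.

Finally, put $t=\lambda\alpha$ and $a=\alpha/\beta$. Then $\theta<1$ means $t/(1-e^{-t})<1+a^2$. The hypothesis on $\lambda$ gives $a^2\ge3t/(6-t)>t/2+t^2/12$, while
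$$\frac t{1-e^{-t}}=\frac t2+\frac t2\coth\frac t2\le1+\frac t2+\frac{t^2}{12}.$$
This proves the last assertion. \qed

\medskip
We turn to linear operators on $L^p$-spaces. Note that
\begin{equation}\label{dual}
\la\Phi v,J_pu\ra=\la\Phi^*(J_pu),J_{p'}(J_pv)\ra .
\end{equation}
In particular, $\Phi$ is of class $(\alpha,\beta)$ on $L^p$ if and only if $\Phi^*$ is of that class on $L^{p'}$.

\begin{lemma}\label{lindex}
If $\Phi$ is linear and of class $(\alpha,\beta)$ on an $L^p$-space, and $\varepsilon_p<\alpha/\beta$, then
\begin{equation}\label{theta2}
\|I-\lambda\Phi\|\le\max\{1-\lambda\alpha,\ \lambda\beta-1\}+\tfrac12\varepsilon_p\lambda\beta .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} By duality we may assume $p\ge2$. We claim that every bounded linear operator $T$ satisfies
\begin{equation}\label{index}
\varpi:=\sup_{\|z\|=1}|\la Tz,J_pz\ra|\ge(1-\varepsilon_p)\|T\|.
\end{equation}
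Let $\|T\|=1$, and choose a unit vector $u$ such that $w=Tu$ has $\|w\|^p\ge3/4$. The set $\{|u|\ge2|w|\}$ contributes at most $1/4$ to $\int|w|^p$. Divide $(-2,2)$ into at most $5p$ intervals of length at most $1/p$, with $0$ as a division point. For one of these intervals, the set $S$ on which $u/w$ lies in it satisfies $m:=\|w\one_S\|\ge(10p)^{-1/p}$. Put $e=w\one_S/m$. Using the endpoint of the interval nearest to $0$, we can write
$$u\one_S=te+h,\qquad|t|\le1,\quad\|h\|\le1/p .$$
Let $r=p^{-1/c}$ and $z_\pm=e\pm ru\one_{S^c}$. Then $\|z_\pm\|^p\le1+1/p$ and $J_pz_\pm=J_pe\pm p^{-1}J_p(u\one_{S^c})$. Hence
$$|\la Tz_\pm,J_pe\ra|\le(\varpi+1/p)(1+1/p)\le\varpi+3/p .$$
Now $r(u-h)=\frac{1+rt}2z_+-\frac{1-rt}2z_-$ and $\la Tu,J_pe\ra=m$. Consequently
$$\varpi+4/p\ge rm\ge(10p^2)^{-1/c}\ge1-\log(10p^2)/c,$$
which proves \eqref{index}.

For $T=\Phi-\frac{\alpha+\beta}2I$ we have $\varpi\le(\beta-\alpha)/2$. Thus $2\|T\|\le(\beta-\alpha)/(1-\varepsilon_p)\le\beta-\alpha+\varepsilon_p\beta$. Inserting this in $\|I-\lambda\Phi\|\le|1-\lambda\frac{\alpha+\beta}2|+\lambda\|T\|$ gives \eqref{theta2}. \qed

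\medskip
The next lemma produces the exponential factor. For $u,v\in L^p(\mu)$ write
$$\Delta=(u-v)(J_pu-J_pv)\ge0,\qquad B(u,v)=\int\Delta\,d\mu=\la u-v,J_pu-J_pv\ra .$$

\begin{lemma}\label{lmain}
Let $p\ge2$, let $\Phi$ be linear and of class $(a,1)$ on $L^p(\mu)$, and let $\tau,R$ be as in \eqref{abbr}. Let $N\ge2$ and $0<H<R$ satisfy
$$\vartheta:=H-\frac N{N-1}-\frac{H+3}\tau>0 .$$
Put
$$\sigma=\frac HR,\qquad K_1=\frac{\sigma}{(1-\sigma)(1-\sigma^{1/c})},\qquad K_2=\max\{15,2^N\}.$$
Then, for all $u,v\in L^p(\mu)$,
\begin{equation}\label{key}
\la\Phi v,J_pu\ra\ge\frac{a\vartheta}R\|v\|^p-K_1\int_{\{|u|<|v|\}}\Delta\,d\mu-K_2B(u,v).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} The case $v=0$ is clear, so by homogeneity let $\|v\|=1$. On $\{v\ne0\}$ define the probability measure $d\pi=|v|^pd\mu$ and the function $\phi=(\Phi v)/v$, with positive and negative parts $\phi^\pm$. Then
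$$\int|\phi|^pd\pi\le1,\qquad D:=\int\phi^+d\pi\ge\la\Phi v,J_pv\ra\ge a .$$

{\it Step 1: the negative tail of $\phi$.} Let $x\ge0$, $r=e^{-2a}/(1+x)$ and $\delta=(1-r)/(1+r)$. Put $z=v$ on $\{\phi<-x\}$ and $z=rv$ elsewhere. Then $|z-(1-\delta)v|=\delta|z|$ pointwise, so
$$a\|z\|^p\le\la\Phi z,J_pz\ra\le(1-\delta)\la\Phi v,J_pz\ra+\delta\|z\|^p .$$
Since $(1-a)e^{2a}\le1+a\le2$, we have
$$\frac{a-\delta}{1-\delta}=\frac{1+a}2-\frac{(1-a)e^{2a}}2(1+x)\ge-x .$$
Hence $\la\Phi v,J_pz\ra+x\|z\|^p\ge0$. Splitting this integral over $\{\phi<-x\}$ and its complement gives
\begin{equation}\label{tail}
\int(\phi+x)^-d\pi\le r^c(D+rx).
\end{equation}
We use \eqref{tail} with $x(t)=\max\{t,1\}^{N/c}-1$, $t>0$. In this case
$$r^c=R^{-1}\max\{t,1\}^{-N},\qquad rx\le\log(1+x)=(N/c)\log^+t.$$
As $N\int_1^\infty t^{-N}\log t\,dt=N/(N-1)^2\le2$, we obtain
\begin{equation}\label{tail2}
\int_0^\infty\!\!\int(\phi+x(t))^-d\pi\,dt\le\frac1R\Big(\frac{ND}{N-1}+\frac2c\Big).
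\end{equation}{\it Step 2: the set where $u$ is far from $v$.} Let $\Omega=\{v\ne0,\ 0\le u/v\le2\}$. Put $w=(u/v)^c$ on $\Omega$ and $w=1$ on its complement $\Omega'$. With $\xi=(J_pu-J_pv)\one_{\Omega'}$ we have $J_pu=wJ_pv+\xi$, and so
\begin{equation}\label{split}
\la\Phi v,J_pu\ra\ge\int w\phi^+d\pi-\int w\phi^-d\pi-\|\xi\|_{p'} .
\end{equation}
On $\Omega'$ either $uv<0$ or $|u|\ge2|v|$. In both cases $|\xi|^{1/c}\le2|u-v|$, which gives $|\xi|^{p'}\le2\Delta$. By Young's inequality and $2e^2<15$,
\begin{equation}\label{far}
\|\xi\|_{p'}\le e^{2a}\|\xi\|_{p'}^{p'}+\frac1{pR}\le15\int_{\Omega'}\Delta\,d\mu+\frac1{cR}.
\end{equation}

{\it Step 3: the negative part.} Integrating $\phi^-\le x(t)+(\phi+x(t))^-$ over $0<t<w$ gives
$$w\phi^-\le(w-1)^+x(w)+\int_0^\infty(\phi+x(t))^-dt .$$
Where $w>1$, the ratio $s=u/v$ lies in $(1,2]$, so $x(w)=s^N-1\le2^N(s-1)$ and $(w-1)(s-1)|v|^p=\Delta$. Thus \eqref{tail2} yields
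\begin{equation}\label{neg}
\int w\phi^-d\pi\le2^N\int_\Omega\Delta\,d\mu+\frac1R\Big(\frac{ND}{N-1}+\frac2c\Big).
\end{equation}

{\it Step 4: the positive part.} On $\{w<\sigma\}$ we have $0\le u/v<\sigma^{1/c}$, and hence $\Delta\ge(1-\sigma)(1-\sigma^{1/c})|v|^p$. Since $\phi^+\le1+|\phi|^p/p$,
\begin{equation}\label{pos}
\begin{split}
\int w\phi^+d\pi&\ge\sigma D-\sigma\int_{\{w<\sigma\}}\phi^+d\pi\ge\sigma D-\sigma\Big(\pi\{w<\sigma\}+\frac1p\Big)\\
&\ge\frac HR\Big(D-\frac1c\Big)-K_1\int_{\{|u|<|v|\}}\Delta\,d\mu .
\end{split}
\end{equation}

Insert \eqref{far}--\eqref{pos} in \eqref{split}. Because $1/c=a/\tau\le D/\tau$, the terms without $\Delta$ add up to at least $D\vartheta/R\ge a\vartheta/R$. This is \eqref{key}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t1}.} We may assume that $C=C_1$ has more than one point. Give $E_1\times E_1$ the norm $(\|x\|^q+\|y\|^q)^{1/q}$, where $q=p$ in case (iv) and $q=2$ otherwise. It suffices to show that $T_\eta$ is $(1-\kappa\eta)$-Lipschitz for $\eta\le\bar\eta$. The contraction principle then gives existence, uniqueness and \eqref{rate}. The last assertion follows because every solution of SSpVIP solves \eqref{S1} and $A$ is continuous.

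Take $(x,y),(x',y')\in C\times C$ and put $u=x-x'$, $v=y-y'$.

\smallskip
{\it Cases {\rm(i)--(iii)}.} Both $F$ and $G$ satisfy \eqref{contr} with some $\theta<1$. In case (i) this is Lemma \ref{lgen}. In case (ii) take $\theta^2=\max_i(1-2\lambda\alpha_i+c_1\lambda^2\beta_i^2)$. In case (iii) use Lemmas \ref{llin}(2) and \ref{lindex}. Let $h\in V_0$ be the first component of $T_\eta(x,y)-T_\eta(x',y')$. By Proposition \ref{pQ}(ii),
$$\|h\|^2\le\big[(1-\eta)u+\eta(v-\lambda(Fy-Fy')),h\big]\le\big((1-\eta)\|u\|+\eta\theta\|v\|\big)\|h\| .$$
The second component is treated in the same way. So we can take $\bar\eta=1$ and $\kappa=1-\theta$.

\smallskip
{\it Case {\rm(iv)}.} Let $\Phi$ and $\Gamma$ be the operators on $V$ given by Lemma \ref{llin}(2) for $(F,y,y')$ and $(G,x,x')$. We show that
\begin{equation}\label{star}
B(u,v)+\lambda\la\Phi v,J_pu\ra+\lambda\la\Gamma u,J_pv\ra\ge\nu(\|u\|^p+\|v\|^p),
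\end{equation}
where $\nu\in(0,1]$ depends only on the numerical parameters. We prove this for arbitrary vectors and arbitrary linear operators of the given classes on an $L^p$-space. By \eqref{dual}, the substitution $(u,v,\Phi,\Gamma)\mapsto(J_pv,J_pu,\Phi^*,\Gamma^*)$ turns \eqref{star} into the same statement in $L^{p'}$. So we may assume $p\ge2$. By symmetry it is enough to find $\nu_1>0$ with
\begin{equation}\label{half}
\lambda\la\Phi v,J_pu\ra\ge\nu_1\|v\|^p-\tfrac12B(u,v).
\end{equation}
Define $a,\tau,R$ from $(\alpha_1,\beta_1)$. The hypothesis reads $\lambda\beta_1\le\min\{1,aR\}/75$.

Suppose that $\tau\ge2$. Apply Lemma \ref{lmain} to $\Phi/\beta_1$ with $N=2$ and $H=e^2$. Then $\vartheta\ge(e^2-7)/2>0$, $K_2=15$ and $\sigma\le e^{-\tau}$, so that
$$K_1\le\frac{e^2}{R(1-e^{-2})(1-e^{-a})}\le\frac{e^2}{(1-e^{-2})(1-e^{-1})\,aR}\le\frac{14}{aR}.$$
Hence $\lambda\beta_1(K_1+K_2)\le29/75<1/2$, and \eqref{half} follows.

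Suppose that $\tau<2$. Then $2\lambda\beta_1\le2e^4a/75<3a/2\le6a/(3+a^2)$. By Lemma \ref{lgen}, applied on the whole space, $\|I-2\lambda\Phi\|\le\theta<1$. Two applications of Young's inequality give
\begin{align*}
2\lambda\la\Phi v,J_pu\ra&\ge\la v,J_pu\ra-\tfrac{\theta^p}p\|v\|^p-\tfrac1{p'}\|u\|^p,\\
B(u,v)&\ge-\la v,J_pu\ra+\tfrac1p\|v\|^p+\tfrac1{p'}\|u\|^p .
\end{align*}
Their sum is \eqref{half} with $\nu_1=(1-\theta^p)/(2p)$. This proves \eqref{star}.

Inequality \eqref{star} says that
$$\mathcal A(x,y)=(x-y+\lambda Fy,\ y-x+\lambda Gx)$$
is $\nu$-strongly monotone on $C\times C$. It is also $L$-Lipschitz, with $L=2+\lambda\max_i\beta_i$. By Proposition \ref{pQ}(iii), $\mathbf Q=Q_C\times Q_C$ is sunny and nonexpansive, and $T_\eta=\mathbf Q(I-\eta\mathcal A)$. Now Lemma \ref{lgen} for $\mathcal A$ and Proposition \ref{pQ}(ii) show that $T_\eta$ is $(1-\eta\nu+\eta^2L^2)$-Lipschitz. We take $\bar\eta=\nu/(2L^2)$ and $\kappa=\nu/2$. \qed

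\medskip
\noindent{\bf Proof of Theorem \ref{t2}.} By scaling let $\beta=1$, and write $\Lambda=2\min\{1,aR\}$. Clearly $\lambda_-\le\lambda_+$.

\smallskip
{\it Step 1: lower bounds.} Theorem \ref{t1}(iv) gives $\lambda_-\ge\Lambda/150$. In regime (b) we have $\Lambda=2$, and Theorem \ref{t1}(iii) gives $\liminf\lambda_-/\Lambda\ge1$.

In regime (a) we have $a\to0$ and, eventually, $\Lambda=2aR$. Fix $N\ge2$ and $H=(N+1)/(N-1)$. Then $\vartheta\to1/(N-1)$, $\sigma\to0$ and
$$1-\sigma^{1/c}=1-\exp\big(-2a+a\tau^{-1}\log H\big)\sim2a .$$
So $K_1\sim H/(2aR)\to\infty$, while $K_2$ is fixed. Reduce \eqref{star} to $p\ge2$ as before, and add the inequalities \eqref{key} for $\Phi$ and for $\Gamma$. The sets $\{|u|<|v|\}$ and $\{|v|<|u|\}$ are disjoint, so \eqref{star} holds whenever $\lambda(K_1+2K_2)\le1$. As shown above, \eqref{star} implies the conclusion of Theorem \ref{t1}. Thus $\liminf\lambda_-/\Lambda\ge1/H$, and we let $N\to\infty$.

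\smallskip
It remains to bound $\lambda_+$. In all the examples we take $E_2=C_2=\mathbb R$, $A=0$ and $f=g=I$, so that \eqref{S2} always holds. Points of $\ell^p_3$ are written $z=(z_0,z_1,z_2)$.

\smallskip
{\it Step 2: $\lambda_+\le2$.} Let $e_0=(1,0,0)$, $C_1=\{te_0:|t|\le1\}$ and $F=G=I$. The retraction truncates $z_0$ and deletes the other coordinates. For $\lambda\ge2$, both $(0,0)$ and $(e_0,-e_0)$ solve \eqref{S1}. This completes regime (b). It also proves $\lambda_+\le10^4\Lambda$ when $aR\ge10^{-4}$.

\smallskip
{\it Step 3: a criterion for two solutions.} Let $0<t_1<t_2$, $u=(1,t_1,t_2)$ and $v=(1,t_2,t_1)$. We claim that a system with two solutions exists as soon as some linear $\Phi$ of class $(a,1)$ satisfies
\begin{equation}\label{crit}
-\lambda\la\Phi v,J_pu\ra\ge\la u-v,J_pu\ra=\tfrac12B(u,v).
\end{equation}
Put
$$C_1=\{z:\ z_0\le1,\ t_1z_0\le z_i\le t_2z_0\ \text{ for }i=1,2\}.$$
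To the three constraints that are active at $u$, namely $z_0\le1$, $z_1\ge t_1z_0$ and $z_2\le t_2z_0$, associate the outward pointing vectors
$$n_0=(1,0,0),\qquad n_1=(t_1^{p-1},-1,0),\qquad n_2=(-t_2^{p-1},0,1).$$
Since $t\mapsto|t|^{p-1}\operatorname{sgn}t$ is increasing, $\la n_j,J_p(z-x)\ra\le0$ whenever $z$ lies in the $j$th half-space and $x$ on its boundary. So moving exterior points along $-n_j$ is a sunny nonexpansive retraction onto that half-space. The same holds for the other two half-spaces, by the isometry $S$ that exchanges $z_1$ and $z_2$. All five retractions fix $0$. By strict convexity, the fixed point set of their average is therefore $C_1$. By Proposition \ref{pR}, $C_1$ is a sunny nonexpansive retract.

Write $v-\lambda\Phi v-u=m_0n_0+m_1n_1+m_2n_2$. We have $\la n_0,J_pu\ra=1$ and $\la n_1,J_pu\ra=\la n_2,J_pu\ra=0$, so \eqref{crit} says that $m_0\ge0$. Let $M=|m_1|+|m_2|$ and define
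$$Fz=\Phi z-M(n_1+n_2)/\lambda,\qquad G=SFS .$$
Both mappings are of class $(a,1)$. The vector $v-\lambda Fv-u$ is a nonnegative combination of $n_0,n_1,n_2$, so $(u,v)$ satisfies the first inequality in \eqref{S1}. So does $(0,0)$, because $-\lambda F0=M(n_1+n_2)$ and these two constraints are active at $0$. Applying $S$ gives the second inequality for both pairs. This proves the claim.

By \eqref{dual}, condition \eqref{crit} passes from $(u,v,\Phi)$ in $\ell^p_3$ to $(J_pv,J_pu,\Phi^*)$ in $\ell^{p'}_3$. These data again have the required form after the last two coordinates are exchanged. So from now on let $p\ge2$ and $aR\le10^{-4}$.

\smallskip
{\it Step 4: the operator.} Put $t_0=(2p)^{-1/c}$, $d=(1-a)(2/3)^{1/p}$ and
$$\Psi z=\Big(\frac{ct_0}{2p}z_0-\frac12z_1,\ z_1,\ 0\Big),\qquad\Phi=aI+d\Psi .$$
By Young's inequality,
$$\la\Psi z,J_pz\ra\ge c|t_0z_0|^p+|z_1|^p-p|z_1||t_0z_0|^c\ge0 .$$
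Also $\|\Psi z\|^p\le\frac12(|z_0|^p+|z_1|^p)+|z_1|^p\le\frac32\|z\|^p$. Hence $\Phi$ is of class $(a,1)$.

Take $t_1=\zeta^{1/c}t_0$ and $t_2=(1+s)t_0$, where $0<\zeta\le1$ and $s>0$. Then $J_pu=(1,\ \zeta/(2p),\ (1+s)^c/(2p))$, and
$$\la\Psi v,J_pu\ra=-\frac{t_0}{2p}\big(cs+(1+s)(1-\zeta)\big),\qquad\la v,J_pu\ra\le1+\frac{e^{cs}}p .$$
Let $k=dt_0c/(2p)$. Since $c/p\ge e^{-1/c}$, we have $2k\ge(1-a)(3ep)^{-1/c}$. Condition \eqref{crit} reads $\lambda X\ge Y$, where
\begin{align*}
X&:=-\la\Phi v,J_pu\ra\ge k\Big(s+\frac{1-\zeta}c\Big)-a-\frac{ae^{cs}}p,\\
Y&:=(t_2-t_1)(t_2^c-t_1^c)\le\Big(s+\frac{\log(1/\zeta)}c\Big)\frac{e^{cs}-\zeta}{2c}.
\end{align*}
Thus $\lambda_+\le Y/X$ whenever $X>0$.

\smallskip
{\it Step 5: choice of $s$ and $\zeta$.} If $\tau\le1/100$, take $\zeta=1$ and $s=100a$, so that $cs\le1$. Since $(3ep)^{1/c}\le6e$, we have $k\ge1/33$. Then
$$X\ge\Big(\frac{100}{33}-1-\frac e2\Big)a\ge\frac a2,\qquad Y\le\frac{e-1}2s^2\le10^4a^2 .$$
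Hence $\lambda_+\le2\cdot10^4a\le10^4\Lambda$.

If $\tau>1/100$, then $c=\tau/a>100$. So $\log(3ep)\le\sqrt c$ and $2k\ge1-a-c^{-1/2}$. Note also that $a\tau\le aR\le10^{-4}$. With $\zeta=1$ and $s=2a+1/c\le102a$ we get
$$cX\ge\tfrac12(1-a-c^{-1/2})-a\tau-\sqrt{a\tau}-e\,aR\ge0.4,\qquad cY\le51e\,aR .$$
Hence $\lambda_+\le350aR\le10^4\Lambda$.

Finally, in regime (a) we have $c\to\infty$ and $a\tau\to0$. Fix $\zeta\in(0,1)$ and take $s=2a$. The same estimates give
$$cX\ge\tfrac12(1-\zeta)-o(1),\qquad cY\le(1+o(1))\,aR .$$
So $\limsup\lambda_+/\Lambda\le1/(1-\zeta)$, and we let $\zeta\to0$. \qed

\medskip
We now record two consequences. The first shows that condition (i) is nearly the best one that is valid in all spaces.

\begin{corollary}
For $F,G$ of class $(\alpha,\beta)$, the conclusion of Theorem \ref{t1} holds in every smooth Banach space if
$$\lambda\le\frac{2\alpha}{\beta^2}\Big(1+\frac{\alpha^2}{3\beta^2}\Big)^{-1}.$$
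At $\lambda=2\alpha/\beta^2$ it fails, for suitable $F,G$, in every nonzero smooth complex Banach space regarded as a real space.
\end{corollary}

\noindent{\bf Proof.} The first statement is case (i). For the second, take $C_1=E_1$ and let $F,G$ be multiplication by $\alpha\pm i\sqrt{\beta^2-\alpha^2}$. Since $\|e^{it}z\|$ is constant, $[iz,z]=0$, so both are of class $(\alpha,\beta)$. At $\lambda=2\alpha/\beta^2$ we have $(I-\lambda F)(I-\lambda G)=I$, and every pair $(y-\lambda Fy,y)$ solves \eqref{S1}. \qed

\medskip
In particular, real scalars are essential in Theorem \ref{t2}. The second consequence concerns SpVIP, where $\lambda$ is a free step size.

\begin{corollary}
Let $C_1$ be a sunny nonexpansive retract of a smooth Banach space $E_1$, let $F:C_1\to E_1$ be of class $(\alpha,\beta)$, and let $x_1$ solve SpVIP \eqref{S3}. Then Iterative Algorithm 2.2 converges linearly to $x_1$ under each of conditions {\rm(i)--(iii)}. If $E_1$ is an $L^p$-space with $\varepsilon_p<\alpha/\beta$, the choice $\lambda=1/\beta$ gives
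$$\|x^n-x_1\|\le\Big(1-\frac\alpha{2\beta}\Big)^n\|x^0-x_1\| .$$
\end{corollary}

\noindent{\bf Proof.} Apply the proof of Theorem \ref{t1} with $G=F$ and $\eta=1$. For the last statement use \eqref{theta2}. \qed

\medskip
For comparison, the estimate in \cite{kf} gives at best the factor $(1-\alpha^2/(c\beta^2))^{1/2}$ per step, and only for $p\ge2$.

\begin{remark}\label{rorig}
Lemmas \ref{lgen} and \ref{lindex} also improve the analysis of the original scheme of \cite{kf}. Its iterates may leave the constraint sets, so let $F,G,f,g$ be defined on the whole spaces. Assume that both retractions exist and that the generalized adjoint of $A$ is everywhere defined. The proof in \cite{kf} uses the constants of smoothness only in its estimates (3.2)--(3.5), which bound the Lipschitz constants $\theta_1,\dots,\theta_4$ of $I-\lambda F$, $I-\lambda G$, $I-\gamma f$ and $I-\gamma g$. These may now be taken from \eqref{theta} in any smooth spaces, or from \eqref{theta2} when Lemma \ref{lindex} applies. With coupling parameter $\rho$ and $m=\rho\|A\|^2$, that scheme then converges to the solution provided $(1+m)\theta_i+m\theta_{i+2}<1$ for $i=1,2$.
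\end{remark}

\begin{remark}
We have not optimized the constants $150$ and $10^4$, and we do not determine the exact threshold for fixed $p$ and $\alpha/\beta$. Sharpness in Theorem \ref{t2} refers to the conclusion of Theorem \ref{t1}, which includes uniqueness, as the conclusion in \cite{kf} implicitly does. We do not address methods that select one of several solutions when $\lambda>\lambda_+$.
\end{remark}

\end{document}
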